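# On Constant-Query Testing inside a Random Sample: The Exact Exponent for Dense Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample-based tester sees its input only at random positions. We ask how many such positions are needed before a constant-query tester can work inside the sample, still reading only a constant number of values. We determine the exponent for properties of dense $r$-uniform hypergraphs, for every $r\ge2$. Let $n$ be the number of potential edges, and let $\tau_r=1-1/(2^r-2)$. For every constant $\delta>0$:

- Every property that is testable with a constant number of queries has a two-sided error tester that gets $n^{\tau_r+\delta}$ samples and reads a constant number of their labels. It runs in time $O(n^{\tau_r+\delta})$, apart from three executions of the original tester.
- For some constant clique size and proximity parameter, any tester of clique-freeness that gets $n^{\tau_r-\delta}$ samples must read $n^{\Omega(1)}$ labels. The same threshold holds for low-degree polynomials in the labels.

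For $r\geq3$, the threshold is polynomially above the $O(n^{1-1/r})$ samples that suffice with unlimited time and labels. Behind these results is a sparse canonical form for testers: a query pattern with $(2^r-2)/r+\delta$ edges per vertex always suffices, and the constant $(2^r-2)/r$ is optimal.

**Keywords:** Property Testing, Sample-Based Testers, Active Testing, Hypergraphs.

## 1 Introduction

A property tester decides whether a large object has a given property or is far from having it, after inspecting a small part of the object. Most testers rely on choosing this part themselves. For example, the canonical tester of a graph property [17] queries all pairs within a random set of $\nu$ vertices.

Goldreich and Ron [16] studied what happens when the tester is only given random labeled samples. Their general method is to take a sample so large that it contains the query pattern of a given tester. For a graph with $n$ vertex pairs this takes $O(n^{1-1/(\nu-1)})$ samples, and the exponent tends to 1 as $\nu$ grows. For graph partition properties they showed that $O(\sqrt n)$ samples suffice, but that tester takes exponential time. For $k$-Colorability they obtained time $O(n^{1-1/(2k)})$, where the exponent again tends to 1.

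We show that this deterioration can be avoided by *changing the query pattern*. For $r$-uniform hypergraphs, one exponent works for all constant-query testers, and it is optimal among testers that read few labels.

### 1.1 The threshold

An *$r$-graph* is an $r$-uniform hypergraph on the vertex set $[N]$, and $n=\binom Nr$. A sample is a sequence of independent uniform $r$-sets, each labeled according to whether it is an edge. As in the active testing model of Balcan, Blais, Blum and Yang [3], the tester sees all the sampled positions, and we count separately the labels that it reads. Put
$$c_r=\frac{2^r-2}{r}\qquad\text{and}\qquad\sigma_r=r-\frac1{c_r}.$$
Thus $\sigma_2=1$, $\sigma_3=5/2$, $\sigma_4=26/7$, and $N^{\sigma_r}=\Theta(n^{\tau_r})$. Throughout, $N$ is sufficiently large in terms of all constants.

**Theorem 1.1** (above the threshold, constantly many labels suffice): *Fix $r\ge2$, $q\geq 1$ and $\epsilon,\delta>0$. Suppose that a property $\Pi$ of $r$-graphs has a $q$-query $\epsilon$-tester. Then $\Pi$ has a two-sided error $\epsilon$-tester that uses $O(N^{\sigma_r+\delta})$ samples and reads $O(1)$ labels. Its running time is $O(N^{\sigma_r+\delta})$ plus the time of three executions of the original tester.*

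The original tester may be adaptive and may have two-sided error. The theorem applies to all testable hypergraph properties (see [19]), including the hereditary ones [25].

Let $K_t$ be the complete $r$-graph on $t$ vertices. By the hypergraph removal lemma (see [18, 25]), $K_t$-freeness is testable with a constant number of queries.

**Theorem 1.2** (below the threshold, polynomially many labels are needed): *For every $r\ge2$ and $\delta\in(0,1]$ there exist constants $t$ and $\epsilon>0$ such that the following hold for $D=N^{\delta/(3r)}$ and samples of size at most $N^{\sigma_r-\delta}$.*

1. *No $\epsilon$-tester of $K_t$-freeness reads at most $D$ labels, even if it is adaptive, has two-sided error, and has unlimited time.*
2. *There are two distributions on $r$-graphs, one supported on $K_t$-free $r$-graphs and one that is $\epsilon$-far from $K_t$-free with probability $1-o(1)$, with the following feature. With probability $1-o(1)$ over the sampled positions, every set of at most $D$ labels has exactly the same joint distribution in the two cases.*

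By Item 2, every polynomial of degree at most $D$ in the labels has the same expectation in the two cases, even if its coefficients depend arbitrarily on the positions. In contrast, the acceptance probability of the tester in Theorem 1.1 is a polynomial of constant degree in the labels.

Theorem 1.2 is not a lower bound on the running time of arbitrary algorithms, although the failure of low-degree polynomials is commonly taken as evidence of computational hardness [21]. For $r\ge3$ it does exhibit a gap, since then $\sigma_r>r-1$ and the following holds.

**Proposition 1.3** (unlimited time and labels): *Under the hypothesis of Theorem 1.1, $\Pi$ has a two-sided error $\epsilon$-tester that uses $O(N^{r-1})$ samples.*

Thus every testable property of 3-graphs can be tested from $O(N^2)$ samples, whereas the threshold for few labels or low degree is $N^{5/2}$. Three comments are in order.

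1. For graphs, Theorem 1.1 gives time $O(n^{1/2+\delta})$ for every partition property of [15]. Already Bipartiteness needs $\Omega(\sqrt n)$ samples [16, Thm. 4.6]. This answers the question about efficient testers raised in [16, Sec. 4.2], up to the factor $n^\delta$ and with two-sided error.
2. Two-sided error cannot be avoided in general. A one-sided tester of $K_t$-freeness must find a copy of $K_t$ in the sample. This requires $\Omega(N^{r-t/\binom tr})$ samples, and the exponent tends to $r$ as $t$ grows.
3. The constants are large. For fixed $r$, our tester reads $\exp(\exp(O(q^r/\delta)))$ labels when $\delta\le1$.

### 1.2 A sparse canonical form

A *pattern* is an $r$-graph $Q$. Its *density* is the maximum, over nonempty $U\subseteq V(Q)$, of the number of edges inside $U$ divided by $|U|$. A *$Q$-tester* picks a uniformly random injection $V(Q)\to[N]$, queries the images of the edges of $Q$, and decides according to the answers. Canonical testers use cliques, whose density grows with the query complexity.

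**Theorem 1.4** (the optimal density of query patterns): *Fix $r\geq2$ and $\delta>0$.*

1. *Every property of $r$-graphs that has a constant-query $\epsilon$-tester has a two-sided error $Q$-tester for the same $\epsilon$, where $Q$ has constant size and density at most $c_r+\delta$.*
2. *For some constants $t$ and $\epsilon>0$, no $Q$-tester with a pattern of density at most $c_r-\delta$, of any size, is an $\epsilon$-tester of $K_t$-freeness.*

For Item 1, we approximate the input by a weighted hypergraph that has nearly the same induced subhypergraph statistics. Each weight can be estimated by querying long chains of octahedra, and the density of such chains tends to $c_r$. Theorem 1.1 follows by finding a random copy of the resulting pattern in the sample.

For Item 2, we hide a random angle on every $(r-1)$-set. The angles come either from a finite subgroup of the circle or from the whole circle. In the first case the hypergraph is clique-free, and in the second it is far from clique-free. A set of positions can tell the cases apart only if it contains a large connected system of homological cycles. A theorem from rigidity theory implies that such a system has almost $c_r$ edges per vertex.

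### 1.3 Related work

Sample-based testers were defined in [15]. Transformations from queries to samples for general properties were given in [16], by Fischer, Lachish and Vasudev [11], and by Dall'Agnol, Gur and Lachish [9]. Their exponents tend to 1 as the query complexity grows. Active testing of Boolean functions is studied in [3, 1].

The case $r=2$ is closest to existing work. Sparse regularity algorithms [7] recover the structure of a dense graph from a sparse sample in polynomial time, using all the labels. Long paths, which is what our chains are when $r=2$, are used for sparse matrix estimation in [6]. Dvořák [10] showed that homomorphism counts from 2-degenerate graphs determine a graph.

For $r\ge3$, a computational threshold near $N^{r/2}$ is familiar from problems whose hidden variables sit on vertices (see, e.g., [4]). General hypergraph properties also involve variables on $(r-1)$-sets, which accounts for the different exponent here. For $r=3$, our exponents $2$ and $5/2$ are those at which a random 2-complex loses its first homology [22] and its fundamental group [2], respectively.

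Our approximation uses the weak regularity method of Frieze and Kannan [13], in the boosting form of [26], together with box norms [18]. Replacing a sparse function by a denser average of products is in the spirit of the densification of Conlon, Fox and Zhao [8]. Our chains are the stacked cross-polytopal spheres that are extremal for the balanced lower bound theorem [14, 20]. We use Oba's version of that theorem [23], which builds on Fogelsanger [12]. The notion of indistinguishability in Theorem 1.2 is studied in [5].

### 1.4 Organization

Section 2 contains preliminaries and the proof of Proposition 1.3. Section 3 constructs the sparse patterns, and Section 4 finds them in a sample. Section 5 proves the lower bounds.

## 2 Preliminaries

A *property* of $r$-graphs is a set of $r$-graphs closed under isomorphism. An $r$-graph is *$\epsilon$-far* from it if more than $\epsilon n$ of the $r$-sets must be modified to obtain the property. An *$\epsilon$-tester* accepts inputs that have the property and rejects $\epsilon$-far inputs, in each case with probability at least $2/3$. Time is measured on a randomized RAM with words of logarithmic size. Distances between distributions are variation distances.

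### 2.1 Induced subhypergraphs

Let $G_\nu$ be the $r$-graph on $[\nu]$ induced by $G$ on a uniformly random sequence of $\nu$ distinct vertices. The following observation is from [17].

**Fact 2.1** (it suffices to generate $G_\nu$): *Suppose that $\Pi$ has a $q$-query $\epsilon$-tester, and let $\nu=3rq$. Given a random $r$-graph $H$ that is $0.05$-close to $G_\nu$, we can $\epsilon$-test $G$ by three executions of this tester.*

**Proof:** Take the majority of three executions, which errs with probability at most $7/27$. Whenever a new vertex is mentioned, give it the next unused name in $[\nu]$, and answer the queries according to $H$. If $H$ is distributed as $G_\nu$, this is an execution on a uniformly random isomorphic copy of $G$. The total error is at most $7/27+0.05<1/3$. ■

### 2.2 Two norms

We view $G$ as a function $[N]^r\to\{0,1\}$ that vanishes on tuples with repeated entries. Inner products and $L_2$-norms refer to the uniform distribution on $[N]^r$. For $x,y\in[N]^r$ and $I\subseteq[r]$, let $(x,y)_I$ be the tuple that agrees with $y$ on $I$ and with $x$ elsewhere. Define
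$$\|f\|_\square^{2^r}=\mathrm E_{x,y}\prod_{I\subseteq[r]}f((x,y)_I),\qquad \|f\|_{\rm cut}=\max_{u_1,\dots,u_r}\Big|\mathrm E_x\,f(x)\prod_{i\in[r]}u_i(x)\Big|,$$
where $u_i:[N]^r\to[0,1]$ does not depend on the $i$-th coordinate. By $r$ applications of Cauchy–Schwarz, $\|f\|_{\rm cut}\le\|f\|_\square$ (see [18]).

For $g:[N]^r\to[0,1]$, let $\mathcal D(g)$ be the following distribution on $r$-graphs on $[\nu]$. Pick $x_1,\dots,x_\nu\in[N]$ uniformly and independently. Then include each $\{i_1<\dots<i_r\}$ independently with probability $g(x_{i_1},\dots,x_{i_r})$.

**Lemma 2.2** (the standard counting lemma): *The distance between $\mathcal D(g)$ and $G_\nu$ is at most $K\|G-g\|_{\rm cut}+\nu^2/N$, where $K=\binom\nu r2^{\binom\nu r}$.*

**Proof:** The distance between $\mathcal D(G)$ and $G_\nu$ is at most $\nu^2/N$. Under $\mathcal D(g)$, the probability of a fixed $r$-graph is the expectation of a product with one factor, $g$ or $1-g$, for each $r$-subset $e$ of $[\nu]$. Replace $g$ by $G$ one factor at a time. When treating $e$, fix the variables outside $e$. Every other factor misses some variable of $e$, so the change is at most $\|G-g\|_{\rm cut}$. Now sum over $e$ and over all $r$-graphs on $[\nu]$. ■

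**Proof of Proposition 1.3:** We use a union bound, as in [16, Thm. 4.5]. The maximum in the cut norm is attained by Boolean functions $u_i$, and there are at most $2^{rN^{r-1}}$ products $u=\prod_iu_i$ of such functions. Order each sampled $r$-set at random. By Hoeffding's inequality, $O(N^{r-1}/\xi^2)$ samples estimate all the values $\langle G,u\rangle$ to within a given constant $\xi$, with probability $1-o(1)$. By exhaustive search, find $g:[N]^r\to\{0,1\}$ that matches all estimates to within $\xi$. Then $\|G-g\|_{\rm cut}\le2\xi$. Take $\xi=1/(100K)$ and apply Lemma 2.2 and Fact 2.1. ■

## 3 Sparse query patterns

In this section and the next, $c=c_r$ and $k\geq 2$ is an even constant.

### 3.1 Chains

**Definition 3.1** (chains): *Let $x^0$ be an $r$-tuple of vertices, called the root. A $k$-chain at $x^0$ has $kr$ new vertices, arranged in $r$-tuples $x^1,\dots,x^k$. Its faces are*

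- *the mixed faces $(x^{j-1},x^j)_I$, for $j\in[k]$ and $\emptyset\ne I\subsetneq[r]$, and*
- *the last face $x^k$.*

*A $k$-chain pattern is obtained from a set of isolated vertices by repeatedly attaching a $k$-chain at a tuple of distinct existing vertices. Its edges are the faces of these chains.*

A chain has $\ell=k(2^r-2)+1$ faces. We write
$$\alpha=\frac{kr}{\ell},\qquad\text{so that}\qquad\frac1\alpha=c+\frac1{kr}.$$
For a set $U$ of new vertices of a chain, let $e(U)$ be the number of its faces that lie in the union of $U$ and the root.

**Lemma 3.2** (chains have no dense part): *For every $U$, it holds that $e(U)\le|U|/\alpha$. Consequently, every $k$-chain pattern has density at most $c+1/(kr)$.*

**Proof:** If $U$ contains all the new vertices, then equality holds. We show that $e(U)\le c|U|$ otherwise.

Let $U_j=\{i:x^j_i\in U\}$ and $U_0=[r]$. Let $m_j$ be the number of mixed faces between $x^{j-1}$ and $x^j$ that are counted in $e(U)$. Such a face has $I\subseteq U_j$ and $[r]\setminus I\subseteq U_{j-1}$. Hence $m_j\le2^r-2$ if $U_j=[r]$, and $m_j\le2^{|U_j|}-1$ otherwise. For $1\le u\le r-1$,
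$$\frac{2^u-1}{u}\le\frac{2^{r-1}-1}{r-1}\le c .$$
So $m_j\le c|U_j|$ in all cases.

It remains to pay for the last face, which is counted only if $U_k=[r]$. In that case, since $U$ misses a vertex, there is a $j$ with $U_{j-1}\ne[r]=U_j$. For this $j$, the set $[r]\setminus I$ is a nonempty subset of $U_{j-1}$. Hence $m_j\le2^{r-1}-1\le 2^r-3=c|U_j|-1$, as needed.

The bound on the density follows by summing over the chains, whose sets of new vertices are disjoint. ■

### 3.2 Chain patterns can replace cliques

**Theorem 3.3** (generating $G_\nu$ from a chain pattern): *For every $\nu\ge r$, even $k\geq 2$ and $\eta>0$, there are a $k$-chain pattern $Q$ and a randomized procedure, both independent of $N$, such that the following holds for every $r$-graph $G$ on sufficiently many vertices. Given the values of $G$ on a uniformly random copy of $Q$, the procedure outputs an $r$-graph that is $\eta$-close to $G_\nu$.*

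**Proof:** For $f:[N]^r\to[-1,1]$, define a linear operator $M_f$ by
$$(M_fh)(x)=\mathrm E_y\Big[h(y)\prod_{\emptyset\ne I\subsetneq[r]}f((x,y)_I)\Big].$$
Replacing $I$ by its complement shows that $M_f$ is self-adjoint. By definition, $\langle f,M_ff\rangle=\|f\|_\square^{2^r}$. Furthermore,
$$(M_f^kf)(x)=\mathrm E\prod_{a}f(a),\tag{1}$$
where $a$ ranges over the faces of a $k$-chain at $x$ whose new vertices are uniform and independent in $[N]$. In particular, $|M_f^kf|\le1$.

**Claim 3.3.1** *It holds that $\langle f,M_f^kf\rangle\ge\|f\|_\square^{k2^r}$.*

*Proof:* Expand $f$ in an orthonormal eigenbasis of $M_f$, with coefficients $a_i$ and eigenvalues $\lambda_i$. Since $\sum_ia_i^2\le1$ and $k$ is even, Jensen's inequality gives $\sum_ia_i^2\lambda_i^k\ge(\sum_ia_i^2\lambda_i)^k=\langle f,M_ff\rangle^k$. ■

Let $\gamma$ be the reciprocal of a large integer, and let $J=\gamma^{-2}$. Let $\mathrm{clip}(z)$ be the point of $[0,1]$ nearest to $z$. Define approximations of $G$ by $g_0=0$ and
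$$f_j=G-g_j,\qquad g_{j+1}=\mathrm{clip}\big(g_j+\gamma M_{f_j}^kf_j\big).$$
These functions are determined by $G$.

**Claim 3.3.2** *The average of $\|f_j\|_\square$ over $0\le j<J$ is at most $\gamma^{1/(k2^r)}$.*

*Proof:* Clipping does not increase the pointwise distance to $G$. Hence
$$\|f_{j+1}\|_2^2\le\|f_j\|_2^2-2\gamma\langle f_j,M_{f_j}^kf_j\rangle+\gamma^2 .$$
Summing over $j<J$, and using $\|f_0\|_2\le1$, shows that the average of $\langle f_j,M_{f_j}^kf_j\rangle$ is at most $(1+J\gamma^2)/(2\gamma J)=\gamma$. Now apply Claim 3.3.1 and Jensen's inequality. ■

We estimate $g_j(x)$ by a recursive procedure $\mathrm{Est}_j(x)$, which has a repetition parameter $R$. For $j=0$ it returns 0. For $j\ge1$ it proceeds as follows, using fresh randomness in every call.

1. Draw $R$ independent random $k$-chains at $x$.
2. For every face $a$ of every chain, query $G(a)$ and call $\mathrm{Est}_{j-1}(a)$.
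3. Let $Y$ be the average, over the $R$ chains, of $\prod_a\big(G(a)-\mathrm{Est}_{j-1}(a)\big)$.
4. Return $\mathrm{clip}(\mathrm{Est}_{j-1}(x)+\gamma Y)$.

**Claim 3.3.3** *For every $x$, it holds that $\mathrm E|\mathrm{Est}_j(x)-g_j(x)|\le(\ell+1)^j/\sqrt R$.*

*Proof:* Let $\xi_j$ be the maximum of this expectation over $x$, so $\xi_0=0$. All factors in Step 3 lie in $[-1,1]$. So replacing each $\mathrm{Est}_{j-1}(a)$ by $g_{j-1}(a)$ changes $Y$ by at most $\ell\xi_{j-1}$ in expected absolute value. After the replacement, $Y$ is an average of $R$ independent variables in $[-1,1]$, whose mean is $(M_{f_{j-1}}^kf_{j-1})(x)$ by Eq. (1). Hence $\xi_j\le(\ell+1)\xi_{j-1}+R^{-1/2}$, and the claim follows by summing the geometric series. ■

The final procedure picks $x_1,\dots,x_\nu\in[N]$ uniformly and independently. It runs $\mathrm{Est}_j(x_{i_1},\dots,x_{i_r})$ for all $j<J$ and all $i_1<\dots<i_r$. It then picks one $j<J$ uniformly, and includes each $\{i_1,\dots,i_r\}$ independently with probability equal to its $j$-th estimate.

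No query depends on an earlier answer. Hence the queries are the images of the edges of a fixed $k$-chain pattern $Q$ under a uniformly random map $V(Q)\to[N]$. Using a random injection instead changes the output distribution by at most $|V(Q)|^2/N$.

Compare the output with $\mathcal D(g_j)$ by Claim 3.3.3, and compare $\mathcal D(g_j)$ with $G_\nu$ by Lemma 2.2 and Claim 3.3.2. The distance of the output from $G_\nu$ is then at most
$$K\gamma^{1/(k2^r)}+\binom\nu r\frac{(\ell+1)^J}{\sqrt R}+\frac{\nu^2+|V(Q)|^2}{N}.$$
Choose $\gamma$ and then $R$ so that each of the first two terms is at most $\eta/3$. The third term is at most $\eta/3$ for large $N$. ■

Item 1 of Theorem 1.4 follows from Theorem 3.3, Lemma 3.2 and Fact 2.1, with $k\ge1/\delta$.

**Digest.** A single octahedron already detects a large box norm, but it costs $2^r-1$ queries for $r$ new vertices. In a chain, the intermediate tuples $x^1,\dots,x^{k-1}$ are not faces, so each step costs only $2^r-2$ queries. Claim 3.3.1 shows that skipping these tuples preserves a constant correlation.

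## 4 Finding the pattern in a sample

**Theorem 4.1** (embedding chain patterns efficiently): *Let $Q$ be a fixed $k$-chain pattern. There is an algorithm that gets $O(N^{r-\alpha}\log N)$ unlabeled samples and runs in time $\widetilde O(N^{r-\alpha})$. With probability $1-o(1)$, it outputs an injection $V(Q)\to[N]$ that maps every edge of $Q$ to a sampled position. Its output is $o(1)$-close to a uniformly random injection.*

**Proof:** Let $p=N^{-\alpha}\log N$. We keep only the first $Z$ samples, where $Z$ is Poisson with mean $n\ln(1/(1-p))$. With probability $1-o(1)$, we have $Z\le4pn$. So we may assume that we are given a set $\Omega$ that contains each $r$-set independently with probability $p$.

Assign to the vertices of $Q$ disjoint intervals in $[N]$, called *cells*, each of size $N_0=\lfloor N/|V(Q)|\rfloor$. Every vertex of $Q$ will be mapped into its own cell. Map the initial vertices of $Q$ in a fixed way. Then treat the chains in the order in which they were attached. For each chain, search for an *extension*, meaning a placement of its new vertices under which all its faces belong to $\Omega$.

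Distinct edges of $Q$ have disjoint sets of possible images. Thus, when we reach a chain, its root is fixed, and the part of $\Omega$ that is relevant to it is independent of all earlier searches.

**Claim 4.1.1** *An extension exists with probability $1-o(1)$.*

*Proof:* Let $X$ be the number of extensions, so $\mathrm E[X]=N_0^{kr}p^\ell$. Two placements that agree exactly on the set $U$ share exactly $e(U)$ faces. Hence
$$\frac{\mathrm{Var}[X]}{\mathrm E[X]^2}\le\sum_{U\ne\emptyset}N_0^{-|U|}p^{-e(U)}.$$
A term with $e(U)=0$ is $O(1/N)$. Every other term is $O(1/\log N)$, since $\alpha e(U)\le|U|$ by Lemma 3.2. The claim follows by Chebyshev's inequality. ■

**Claim 4.1.2** *All extensions can be listed in expected time $\widetilde O(N^rp)$.*

*Proof:* Sort the pairs $(e\setminus\{u\},u)$ with $u\in e\in\Omega$. We can then test membership in $\Omega$ in logarithmic time. We can also list, with logarithmic overhead, the vertices in a given cell that complete a given $(r-1)$-set to a member of $\Omega$.

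Place the vertices by backtracking, in the order $x^1_1,\dots,x^1_r,x^2_1,\dots,x^k_r$. The *candidates* for $x^j_i$ are the vertices of its cell that put the face $(x^{j-1},x^j)_{\{i\}}$ in $\Omega$. For each candidate, check the other faces whose vertices have now all been placed.

Just before $x^j_i$ is placed, there are $(j-1)r+i-1$ placed new vertices and $(j-1)(2^r-2)+2^{i-1}-1$ checked faces. So the expected total number of candidates examined for $x^j_i$ is at most
$$\Lambda^{j-1}N^ip^{2^{i-1}},\qquad\text{where }\Lambda=N^rp^{2^r-2}.$$
We have $\Lambda^k=N^{kr}p^{\ell-1}=(\log N)^\ell/p$, and in particular $\Lambda\ge1$. The bound is therefore $\widetilde O(N^ip^{2^{i-1}-1})$. For $i\ge2$ this is $\widetilde O(N^rp)$. For $i=1$ it is $\widetilde O(N)$, and $N\le N^rp$ because $\alpha<1$. ■

There are only constantly many chains. We abort if the running time exceeds $\log N$ times the bound on its expectation. The search then succeeds with probability $1-o(1)$.

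To make the output uniform, pick a random permutation $\pi$ of $[N]$ and run the search on $\pi(\Omega)$. If it finds the injection $\psi$, output $\pi^{-1}\circ\psi$. The set $\pi(\Omega)$ is distributed as $\Omega$ and is independent of $\pi$. So, conditioned on success, the output is a uniformly random injection. ■

**Proof of Theorem 1.1:** Choose an even $k$ such that $\alpha>1/c-\delta$. Let $Q$ be given by Theorem 3.3 for $\nu=3rq$ and $\eta=0.04$. Find a copy of $Q$ in the sample by Theorem 4.1, and read the labels of its edges. The procedure of Theorem 3.3 then yields an $r$-graph that is $0.05$-close to $G_\nu$, and we apply Fact 2.1. Since $r-\alpha<\sigma_r+\delta$, the logarithmic factors are absorbed. ■

## 5 The lower bounds

Let $b_r=2^r-4$. We identify an $r$-graph $F$ with its set of edges, and write $v(F)$ for the number of vertices that they cover.

### 5.1 Connected systems of cycles are dense

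Fix a prime $P$, and let $F$ be an $r$-partite $r$-graph. For a vector $z$ indexed by $F$ and an $(r-1)$-set $\rho$, define
$$\partial z(\rho)=\sum_{e\in F:\,e\supset\rho}z_e .$$
A *cycle* is a vector $z\in\mathbb Z_P^F$ with $\partial z=0$. This is the usual notion of a simplicial cycle: if the vertices are ordered by their parts, then the usual sign of $\rho$ in the boundary of $e$ depends only on $\rho$. A *circuit* is an inclusion-minimal support of a nonzero cycle. We call $F$ *connected* if it is nonempty and every two of its edges, possibly equal, lie in a common circuit.

We use some standard facts about matroids [24]. The edges that lie in circuits are partitioned into connected *blocks*, and every circuit lies within one block. Every cycle vanishes outside the blocks, and its restriction to each block is a cycle.

The *skeleton* of $F$ is the graph of all vertex pairs that are contained in an edge of $F$. A circuit generates what is called a balanced minimal cycle complex, so the following is a special case of [23, Thm. 4.1].

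> **Theorem** (Oba): *Let $r\ge3$, and let $C$ be a circuit in an $r$-partite $r$-graph. The subgraph of the skeleton of $C$ that is induced by any three parts is generically rigid in $\mathbb R^3$.*

We need two standard facts about generic rigidity in $\mathbb R^3$ (see [23, Sec. 2.2]). The union of two rigid graphs that share at least three vertices is rigid. A rigid graph on $w\ge3$ vertices has at least $3w-6$ edges.

**Lemma 5.1** (the density of connected hypergraphs): *For $r\geq 2$, every connected $r$-partite $r$-graph $F$ satisfies $|F|\ge c_r\,v(F)-b_r$.*

Note that the bound does not depend on $P$.

**Proof:** We use induction on $r$, following the classical passage from edges to facets through vertex links (cf. [14, 20]). For $r=2$, every vertex has degree at least 2, so $|F|\ge v(F)$. Now let $r\ge3$. The *link* of a vertex $u$ is the $(r-1)$-partite $(r-1)$-graph $F_u=\{e\setminus\{u\}:u\in e\in F\}$.

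**Claim 5.1.1** *We may assume that all links are connected.*

*Proof:* A cycle of $F$ restricts to a cycle of $F_u$, so every edge of $F_u$ lies in a block of $F_u$. Suppose that there are at least two blocks. Replace $u$ by two vertices in the same part: use $u'$ in the edges that come from one block, and $u''$ in the remaining edges at $u$.

The equations $\partial z(\rho)=0$ with $u\notin\rho$ are unchanged. The old equations with $u\in\rho$ say that $z$ restricts to a cycle of $F_u$. The new ones say that it restricts to cycles of both $F_{u'}$ and $F_{u''}$. These conditions are equivalent, by the property of blocks. So the cycles are unchanged, and the new $r$-graph is connected.

The operation keeps $|F|$ and increases $v(F)$, which only strengthens the desired inequality. Since $v(F)\le r|F|$, it can be repeated only finitely many times. ■

Let $v=v(F)$, and let $h$ be the number of edges in the skeleton of $F$.

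**Claim 5.1.2** *It holds that $2h\ge3(r-1)v-2r(r-1)$.*

*Proof:* Fix $e_0\in F$. Then $F$ is a union of circuits that contain $e_0$. Restricted to any three parts, their skeletons are rigid and share three vertices of $e_0$. So if these parts contain $w$ of the vertices, they span at least $3w-6$ edges of the skeleton. Summing over all triples of parts gives
$$(r-2)h\ge3\binom{r-1}2v-6\binom r3,$$
which is the claim. ■

We have $\sum_uv(F_u)=2h$ and $(r-1)c_{r-1}=2^{r-1}-2$. By induction and Claim 5.1.2,
$$\begin{aligned}r|F|=\sum_u|F_u|&\ge2c_{r-1}h-b_{r-1}v\\&\ge\big(3(2^{r-1}-2)-(2^{r-1}-4)\big)v-2r(2^{r-1}-2)\\&=(2^r-2)v-rb_r .\end{aligned}$$
The lemma follows. ■

### 5.2 Two distributions

Call a collection of $r$-sets *$B$-sparse* if every $m>B$ of its members cover more than $(m+b_r)/c_r$ vertices.

**Theorem 5.2** (clique-freeness is invisible on sparse collections): *For every $r\ge2$ and integer $B\ge0$, there are constants $t$ and $\epsilon>0$, and distributions $\mathcal Y$ and $\mathcal N$ on $N$-vertex $r$-graphs, such that:*

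1. *Every $r$-graph in the support of $\mathcal Y$ is $K_t$-free.*
2. *An $r$-graph drawn from $\mathcal N$ is $\epsilon$-far from $K_t$-free with probability $1-o(1)$.*
3. *The labels of any $B$-sparse collection have the same joint distribution under $\mathcal Y$ and $\mathcal N$.*

**Proof:** Fix a prime $P>B$ and an integer $L>rP\ln P$, and let $t=rL$. A *coboundary* is a function $[L]^r\to\mathbb Z_P$ of the form $h_1+\dots+h_r$, where $h_i$ does not depend on the $i$-th coordinate. Fix a function $A:[L]^r\to\mathbb Z_P$ that agrees with every coboundary on at least one point. Such a function exists, because a random one fails with probability at most $P^{rL^{r-1}}(1-1/P)^{L^r}<1$.

Partition $[N]$ into $t$ *classes* $V_{i,a}$, for $i\in[r]$ and $a\in[L]$, as equally as possible. The $i$-th *part* is $\bigcup_aV_{i,a}$. An $r$-set $e$ is *transversal* if it meets every part. If its vertices lie in $V_{1,a_1},\dots,V_{r,a_r}$, we write $A(e)=A(a_1,\dots,a_r)$.

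Both distributions assign an independent angle $w(\rho)$ to every $(r-1)$-set $\rho$. In $\mathcal Y$, the angle is uniform in $\{2\pi j/P:0\le j<P\}$. In $\mathcal N$, it is uniform in $[0,2\pi)$. Given the angles, the edges are chosen independently, as follows.

- An $r$-set that has two vertices in one class is not an edge.
- Every other non-transversal $r$-set is an edge.
- A transversal $r$-set $e$ is an edge with probability $(1-\cos\theta_e)/2$, where
$$\theta_e=\sum_{u\in e}w(e\setminus\{u\})-\frac{2\pi A(e)}P .$$

Call a set of $t$ vertices *rainbow* if it has one vertex in each class.

*Item 1.* Every copy of $K_t$ is rainbow. Under $\mathcal Y$, on any rainbow set, the sums of angles define a coboundary after scaling by $P/2\pi$. This coboundary agrees with $A$ at some transversal $e$. There $\cos\theta_e=1$, so $e$ is not an edge.

*Item 2.* Under $\mathcal N$, each $\theta_e$ is uniform modulo $2\pi$, so $1-\cos\theta_e>0$ almost surely. Hence a rainbow set spans a clique with some probability $\kappa>0$ that does not depend on $N$. These events are independent for disjoint rainbow sets, and only an $O(1/N)$ fraction of the pairs of rainbow sets intersect. By Chebyshev's inequality, with probability $1-o(1)$, at least a $\kappa/2$ fraction of the rainbow sets are cliques.

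Each $r$-set lies in at most a $\lfloor N/t\rfloor^{-r}$ fraction of the rainbow sets. So destroying all cliques takes at least $(\kappa/2)\lfloor N/t\rfloor^r$ modifications, and we may take $\epsilon=\kappa/(4t^r)$.

*Item 3.* The non-transversal labels are fixed, and are the same in both distributions. Subcollections of a $B$-sparse collection are $B$-sparse. So, by inclusion–exclusion, it suffices to consider a $B$-sparse collection $F$ of transversal sets and to compare the probabilities that all its members are edges. Expanding the cosines into complex exponentials gives
$$\mathrm E\prod_{e\in F}\frac{1-\cos\theta_e}2=\sum_{z\in\{-1,0,1\}^F}\lambda_z\cdot\mathrm E\exp\Big(\mathrm i\sum_\rho w(\rho)\,\partial z(\rho)\Big).\tag{2}$$
Here $\partial z$ is computed over the integers, and the coefficients $\lambda_z$ are the same for both distributions. Under $\mathcal N$, the expectation on the right is 1 if $\partial z=0$, and is 0 otherwise. Under $\mathcal Y$, it is 1 if $\partial z\equiv0\pmod P$, and is 0 otherwise. The next claim therefore completes the proof.

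**Claim 5.2.1** *If $z\in\{-1,0,1\}^F$ and $\partial z\equiv0\pmod P$, then $\partial z=0$.*

*Proof:* By Lemma 5.1, a block of $F$ with $m$ edges covers at most $(m+b_r)/c_r$ vertices. Since $F$ is $B$-sparse, $m\le B$. The vector $z$ is a cycle modulo $P$, so it vanishes outside the blocks, and its restriction $z'$ to any block satisfies $\partial z'\equiv0\pmod P$. But $|\partial z'(\rho)|\le B<P$ for every $\rho$, so $\partial z'=0$. Summing over the blocks gives $\partial z=0$. ■

Theorem 5.2 follows. ■

### 5.3 Deriving the lower bounds

Write $c=c_r$ and $b=b_r$, and note that $c\ge1$.

**Proof of Item 2 of Theorem 1.4:** Let $B=\lceil cb/\delta\rceil$, and let $Q$ have density at most $c-\delta$. If $m>B$ edges of $Q$ cover $v$ vertices, then $cv-m\ge\delta v\ge\delta m/c>b$. So every copy of $Q$ is $B$-sparse. By Theorem 5.2, a $Q$-tester accepts with the same probability under $\mathcal Y$ and $\mathcal N$. An $\epsilon$-tester would have to accept with probability at least $2/3$ under $\mathcal Y$, and at most $1/3+o(1)$ under $\mathcal N$. ■

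**Proof of Theorem 1.2:** Apply Theorem 5.2 with $B=\lceil2b/\delta\rceil$. Let $s\le N^{\sigma_r-\delta}$ be the sample size, and let $p=s/n\le r^rN^{-1/c-\delta}$. Any $m$ given $r$-sets are all sampled with probability at most $p^m$.

Suppose that some collection of at most $D$ sampled positions is not $B$-sparse. Then, for some $B<m\le D$, the sample contains $m$ distinct $r$-sets inside a set of $v=\lfloor(m+b)/c\rfloor$ vertices. Note that $v\le2D$, and that there are at most $N^vv^{rm}$ such configurations. So this event has probability at most
$$\sum_{B<m\le D}N^{b/c}\big(N^{1/c}(2D)^rp\big)^m\le N^b\sum_{m>B}N^{-\delta m/2}=o(1).$$
Here we used $N^{1/c}(2D)^rp\le(2r)^rN^{-2\delta/3}\le N^{-\delta/2}$. Item 2 now follows from Theorem 5.2.

For Item 1, fix the tester's coins, and fix sampled positions for which the conclusion of Item 2 holds. The tester is then a decision tree of depth at most $D$ in the labels, and each leaf is reached with the same probability under $\mathcal Y$ and $\mathcal N$. So its overall acceptance probabilities under the two distributions differ by $o(1)$, and it is not an $\epsilon$-tester. ■

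**Digest.** The same hypergraphs govern both directions. A $k$-chain together with its root has $v=(k+1)r$ vertices and $k(2^r-2)+2=c_rv-b_r$ edges, which is exactly the bound of Lemma 5.1.

Two questions remain open. The first is what happens at exactly $\Theta(N^{\sigma_r})$ samples. The second is whether, for $r\ge3$, polynomial-time testers that read all the labels can beat the exponent $\sigma_r$ for every testable property. We conjecture that they cannot.
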